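\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\calK}{\mathcal K}
\newcommand{\calE}{\mathcal E}
\newcommand{\calX}{\mathcal X}
\newcommand{\calZ}{\mathcal Z}
\newcommand{\veps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title[Koopman for stochastic optimal control]{Koopman for stochastic optimal control: sharp sample complexity under Sobolev invariance}
\author{Claude}
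\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many samples are needed to learn an $\veps$-optimal feedback law for a stochastic system whose Koopman operator preserves Sobolev smoothness. This hypothesis underlies the pointwise error bounds for kernel extended dynamic mode decomposition (kEDMD), but it does not make value functions smooth. We find the exact exponent of the sample complexity in terms of the smoothness, the dimensions and the horizon, and we attain it by a layered version of kEDMD. For finitely many inputs, control has the same exponent as one-step prediction if and only if the state dimension is at most two. If the dynamics do not concentrate volume, active sampling raises this threshold to three, and we find its exact exponent as well. For a continuum of inputs, the exponent grows geometrically with the horizon. The gap between fixed and active sampling already occurs for switched linear systems with multiplicative noise.
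\end{abstract}

\maketitle

\noindent\textbf{Mathematics subject classifications.} 37M99, 47B32, 62C20, 65C05, 65D12, 93E20

\section{Introduction}

The Koopman operator describes a nonlinear system by its linear action on observables. Data-driven approximations of this operator are widely used as surrogate models in control; see \cite{PeitzKlus} and the survey \cite{Survey}. A controller has to work from every initial state, so guarantees for it call for error bounds that hold pointwise.

Such bounds are available for kernel extended dynamic mode decomposition (kEDMD; \cite{WRK}). They were proved for deterministic systems in \cite{KPSSW}, applied to stabilization in \cite{BPSW}, and extended to stochastic systems by Hertel, Philipp, Schaller and Worthmann \cite{HPSW}. Their main hypothesis is that the Koopman operator leaves a Sobolev reproducing kernel Hilbert space (RKHS) invariant; see also \cite{CMPSW}. The noise is not required to regularize anything, so deterministic, degenerate and elliptic dynamics are treated alike. However, the bounds only apply to observables in the RKHS. In optimal control, the observable to be propagated is the value function. It is defined by a minimization and typically has kinks.

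Work on reinforcement learning mostly avoids this difficulty in one of two ways. The first uses only Lipschitz continuity, which costs at least of order $\veps^{-(n+2)}$ samples in dimension $n$ \cite{ShahXie}. The second assumes that Bellman updates lie in a space of smooth functions \cite{Yeh,Maran,HuSL}. This is justified by a smooth transition density, but it fails even for the identity dynamics. Closest to our setting is \cite{Grunewalder}, where the performance of an RKHS surrogate is bounded in terms of an RKHS approximation of the value function. To our knowledge, it was not known how good such an approximation is under invariance alone, or how many samples control then requires.

In this paper, we answer both questions. Consider $n$ states, $k$ continuous inputs (with $k=0$ for a finite input set), horizon $T$ and Sobolev order $s$. We show that $\veps^{-\gamma+o(1)}$ samples are necessary and sufficient for a feedback law that is $\veps$-optimal from every initial state, where
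\[
\gamma=\frac{1}{2s-n-k}\,\max\Big\{4s,\ (n+k)(2s-1)\Big(\frac{2s-n}{2s-n-k}\Big)^{T-2}\Big\}.
\]
The first entry of the maximum is the cost of one-step prediction, and the second is caused by the kinks. For finite input sets, we also determine the exponent of active sampling under the volume condition of \cite[Lemma 2.1]{HPSW}. It is strictly smaller than $\gamma$ in all dimensions $n\ge3$.

Several of our tools are known. We use the theorem of Bourdaud and Meyer on the absolute value in Besov spaces \cite{BM,Oswald}, wavelet thresholding \cite{DeVore}, a stability estimate of De Marchi and Schaback \cite{DMS}, and the two-point testing method \cite{Tsybakov}. The idea of spending few samples on small corrections comes from multilevel Monte Carlo \cite{HS}. It has also been used in operator learning \cite{JLBY} and in value iteration \cite{SWWY}.

Section~\ref{s:setting} introduces the control problem and states the main results, Theorems~\ref{t:main} and~\ref{t:active}. In Section~\ref{s:reg}, we determine how much regularity of the value functions survives dynamic programming. The upper bounds are proved in Section~\ref{s:upper} and the lower bounds in Section~\ref{s:lower}. Section~\ref{s:concl} summarizes the results and names what remains open.

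\medskip
\noindent\textbf{Notation.} We write $\|\cdot\|_\infty$ for the supremum norm, $|\Delta|$ for the Lebesgue measure of a set $\Delta$, and $r_+=\max\{r,0\}$. All functions are real-valued and are identified with their continuous representatives when these exist. The letters $C$ and $c$ denote positive constants that may change from line to line. They may depend on the fixed data $n,U,s,M,T$, on the reproducing kernels, and on auxiliary exponents such as $p,r,\eta$. They never depend on the particular system or on the accuracy.

\section{Koopman operator for stochastic control systems: kernel EDMD and sample complexity}\label{s:setting}

Let $\Omega=[0,1]^n$. The input set $U$ is either finite with at least two elements, in which case we put $k=0$, or it is the cube $[0,1]^k$ with $k\ge1$. We set
\[
Z=\Omega\times U,\qquad \nu=n+k.
\]
For finite $U$, the set $Z$ is a disjoint union of copies of $\Omega$. Function spaces, grids and integrals on $Z$ are then understood copy by copy. We fix a horizon $T\ge2$ and a real number $s$ with
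\begin{equation}\label{e:s}
s>\tfrac12\max\{n,3\}\quad\text{if }k=0,\qquad s>\tfrac\nu2+2\quad\text{if }k\ge1.
\end{equation}

\subsection{The Koopman operator and dynamic programming}

We consider systems of the form
\[
X_{t+1}\mid\{(X_t,u_t)=z\}\sim\rho_{t,z},\qquad z\in Z,\quad t=0,\dots,T-1,
\]
with unknown transition kernels $\rho_t$ from $Z$ to $\Omega$. The associated Koopman operators are
\[
(\calK_tf)(z)=\int_\Omega f\,d\rho_{t,z}.
\]
Stage costs $\ell_t:Z\to\R$ and a terminal cost $\ell_T:\Omega\to\R$ are given. Our standing hypothesis is the invariance condition of \cite[Theorem 2.6]{HPSW}, with the input as an additional variable.

\begin{assumption}\label{a:inv}
For every $t<T$ and $f\in H^s(\Omega)$, the function $\calK_tf$ is continuous and
\[
\|\calK_tf\|_{H^s(Z)}\le M\|f\|_{H^s(\Omega)}.
\]
The costs $\ell_0,\dots,\ell_T$ have $H^s$-norm at most $M$.
\end{assumption}

Some statements use, in addition, the \emph{volume condition} of \cite[Lemma 2.1]{HPSW}:
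\begin{equation}\label{e:vol}
\int_Z\rho_{t,z}(\Delta)\,dz\le M|\Delta|\qquad\text{for all }t\text{ and all Borel sets }\Delta\subset\Omega.
\end{equation}

A \emph{feedback law} $\pi$ consists of Borel maps $\pi_t:\Omega\to U$. Its cost is
\[
J^\pi(x)=\bE\Big[\sum_{t=0}^{T-1}\ell_t(X_t,u_t)+\ell_T(X_T)\,\Big|\,X_0=x\Big],\qquad u_t=\pi_t(X_t).
\]
Since $H^s(\Omega)$ is dense in $C(\Omega)$, each $\calK_t$ is a contraction from $C(\Omega)$ to $C(Z)$. Hence the Bellman recursion
\begin{equation}\label{e:bellman}
V_T=\ell_T,\qquad Q_t=\ell_t+\calK_tV_{t+1},\qquad V_t(x)=\min_{u\in U}Q_t(x,u)
\end{equation}
defines continuous functions, and $V_0=\min_\pi J^\pi$. We call $\pi$ \emph{$\veps$-optimal} if $\|J^\pi-V_0\|_\infty\le\veps$.

\subsection{Recap on kernel EDMD with Monte Carlo sampling}

Fix reproducing kernels for $H^s(\Omega)$ and $H^s(Z)$ whose native norms are equivalent to the Sobolev norms. Mat\'ern kernels and, for suitable $s$, Wendland kernels qualify. For $1/h\in\N$, divide $\Omega$ and $Z$ into cubes of side $h$. Let $\calX$ and $\calZ=\{z_i\}$ be the sets of their centers, and let $S_\calX$ and $S_\calZ$ be the kernel interpolation operators. We write $S_\calZ f=\sum_if(z_i)L_i$ with the cardinal functions $L_i$.

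Given independent samples $y_{i,1},\dots,y_{i,m}\sim\rho_{t,z_i}$ for every $i$, the kEDMD approximant is
\begin{equation}\label{e:kedmd}
\wh\calK_t^{h,m}g=\sum_i\Big(\frac1m\sum_{l=1}^m(S_\calX g)(y_{i,l})\Big)L_i .
\end{equation}
For finite $U$, this is the estimator of \cite{HPSW}, formed separately for each input. It uses at most $Cmh^{-\nu}$ samples.

\subsection{Main contribution: the sample complexity of optimal control}

A \emph{learning method} knows $n,U,s,M,T,\veps$ and the costs. It makes at most $N$ queries $(t,z)$, each of which returns a fresh sample from $\rho_{t,z}$, and it outputs a feedback law. It may be randomized. Its design is \emph{fixed} if all queries are chosen before any sample is seen, and \emph{active} if they may depend on earlier samples.

For a class of systems and a type of design, let $N(\veps)$ be the least $N$ for which some method outputs an $\veps$-optimal law with probability at least $3/4$ for every system in the class. We say that the sample complexity \emph{has exponent $\gamma$} if, for every $\eta>0$,
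\[
c\,\veps^{-\gamma}\le N(\veps)\le C\veps^{-\gamma-\eta}\qquad\text{for all sufficiently small }\veps.
\]
Throughout, $M$ is assumed to exceed a constant depending on $n,U,s$. We put
\[
\gamma_0=\frac{4s}{2s-\nu},\qquad \lambda=\frac{2s-n}{2s-\nu},\qquad p_*=(2s-1)\lambda^{T-2}.
\]
Proposition~\ref{p:one} and Section~\ref{s:noise} show that $\gamma_0$ is the exponent for one-step prediction of observables in $H^s(\Omega)$, for either type of design. Note that $\lambda=1$ for finite $U$ and $\lambda>1$ otherwise.

\begin{theorem}[Sample complexity under invariance]\label{t:main}
For the class of systems satisfying Assumption~\ref{a:inv}, the sample complexity has exponent
\[
\gamma=\frac{\max\{4s,\ \nu p_*\}}{2s-\nu},
\]
both for fixed and for active designs. It is attained by a sum of kEDMD approximants \eqref{e:kedmd} on uniform grids that do not depend on the costs. For fixed designs, the exponent is unchanged if \eqref{e:vol} is imposed as well.
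\end{theorem}

For finite $U$, the exponent does not depend on the horizon, and \eqref{e:s} shows that $\gamma=\gamma_0$ exactly when $n\le2$. For a continuum of inputs, $\gamma$ grows geometrically in $T$. Thus, invariance of a space of fixed order $s$ gives good rates only for horizons up to the order $s/k$.

\medskip
\noindent\textbf{Active sampling.} By Theorem~\ref{t:main}, neither active sampling nor the volume condition improves the exponent on its own. Together, they do.

\begin{theorem}[Sample complexity of active designs]\label{t:active}
Let $U$ be finite. For the class of systems satisfying Assumption~\ref{a:inv} and \eqref{e:vol}, the sample complexity of active designs has exponent
\[
\gamma_{\rm act}=\frac{2s\max\{2,\ n-1\}}{2s-n}.
\]
In particular, $\gamma_{\rm act}=\gamma_0$ exactly when $n\le3$, and $\gamma_{\rm act}<\gamma$ exactly when $n\ge3$.
\end{theorem}

\medskip
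\noindent\textbf{Smooth systems.} Consider $X_{t+1}=F_t(X_t,u_t,W_t)$ with independent noise variables $W_t$ of arbitrary law. We call a class of such systems \emph{smooth} if the following conditions hold uniformly over the class and the values of the noise: each derivative of $F_t$ with respect to the continuous variables in $(x,u)$ is bounded, the costs and each of their derivatives are bounded, and $x\mapsto F_t(x,u,w)$ is injective with Jacobian determinant bounded away from zero. No transition density is required.

\begin{corollary}\label{c:smooth}
Let $\eta>0$.
\begin{itemize}
\item[(i)] For every smooth class, $C\veps^{-\max\{2,\nu\}-\eta}$ samples from a fixed design suffice. If $U$ is finite, $C\veps^{-\max\{2,n-1\}-\eta}$ samples from an active design suffice.
\item[(ii)] For finite $U$, there is a smooth class of switched linear systems $X_{t+1}=A_{u_t}X_t+b_{u_t}$, with random coefficients drawn afresh at each step, for which every fixed design needs $c\,\veps^{-n+\eta}$ samples.
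\end{itemize}
\end{corollary}

\section{Regularity of value functions under Koopman invariance}\label{s:reg}

The recursion \eqref{e:bellman} alternates between two operations. The Koopman operator preserves $H^s$ and $L^\infty$, whereas minimization destroys high smoothness. In this section, we follow both operations on a scale of spaces between $H^s$ and $L^\infty$.

\subsection{Approximation of value functions in the RKHS}

\begin{theorem}\label{t:reg}
Let Assumption~\ref{a:inv} hold, and let $1\le t\le T$ and $a\in(0,1]$.
\begin{itemize}
\item[(i)] For every $p>p_*$, there is $f\in H^s(\Omega)$ with
\[
\|V_t-f\|_\infty\le a,\qquad \|f\|_{H^s}\le Ca^{1-p/2}.
\]
\item[(ii)] Let $U$ be finite and let \eqref{e:vol} hold. For all $r\in(0,s]$ and $\eta>0$, there is $f\in H^s(\Omega)$ with
\[
\|V_t-f\|_\infty\le a,\qquad \|f\|_{H^r}\le Ca^{-(r-3/2)_+-\eta}.
\]
\end{itemize}
\end{theorem}

For finite $U$, the limiting bound in (i) is $a^{3/2-s}$. This is the $H^s$-norm of a single kink rounded off at scale $a$.

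\subsection{Besov spaces}\label{s:besov}

We collect the facts that are used below. Here, $d$ denotes a dimension with $d\le\nu$. We refer to \cite{Triebel} for the Besov spaces $B^r_{p,q}$, their description by differences and their embeddings, and we recall that $H^r=B^r_{2,2}$. Spaces on a cube are defined by restriction.

\smallskip
\noindent\emph{Extension.} Stein's operator \cite[Chapter VI]{Stein}, followed by a cutoff, gives a linear extension $\calE$ from the unit cube to functions supported in a fixed ball of $\R^d$. It is bounded on $L^\infty$ and, by interpolation, on $B^r_{p,p}$ for $r>0$ and $2\le p<\infty$.

\smallskip
\noindent\emph{Wavelets.} Let $(\psi_I)$ be an orthogonal basis of sufficiently smooth, compactly supported wavelets on $\R^d$, normalized in $L^\infty$. The level of $I$ is $|I|\ge0$, and the scaling functions are included in level $0$. On each level, the supports have diameter at most $C2^{-|I|}$ and bounded overlap. Write $\calE f=\sum_I\alpha_I(f)\psi_I$. Then $|\alpha_I(f)|\le C\|f\|_\infty$, and by \cite[Chapter 6]{Meyer},
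\begin{equation}\label{e:wav}
\|f\|_{B^r_{p,p}}^p\asymp\sum_I2^{|I|(rp-d)}|\alpha_I(f)|^p,\qquad 0<r\le s,\quad 2\le p<\infty.
\end{equation}
We work with the scale $B_p:=B^{2s/p}_{p,p}$, $p\ge2$. By \eqref{e:wav},
\[
\|f\|_{B_p}^p\asymp\sum_I\mu_I|\alpha_I(f)|^p,\qquad \mu_I=2^{|I|(2s-d)}\ge1.
\]
The weights do not depend on $p$. Hence the spaces $B_p$ increase with $p$, starting from $B_2=H^s$.

\smallskip
\noindent\emph{Absolute value.} For $1\le p<\infty$, the theorem of Bourdaud and Meyer \cite{BM}, see also \cite{Oswald}, states that
\begin{equation}\label{e:BM}
\big\||f|\big\|_{B^r_{p,p}(\R^d)}\le C\|f\|_{B^r_{p,p}(\R^d)}\qquad\text{if }0<r<1+1/p.
\end{equation}
For the space $B_p$, this condition reads $p>2s-1$.

\smallskip
\noindent\emph{Local polynomial approximation.} Let $f\in H^s([0,1]^d)$ and let $D$ be a subcube of side $b$. The Bramble--Hilbert lemma \cite{DS} and the Sobolev embedding give a polynomial $f_D$ of degree less than $s$ with
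\begin{equation}\label{e:BH}
\sup_D|f-f_D|\le Cb^{s-d/2}\|f\|_{H^s}.
\end{equation}

\smallskip
\noindent\emph{Sums of bumps.} Let $\theta\in C_c^\infty(\R^d)$ be fixed, let $b\le1$, and let $x_i$ be distinct points of a grid of spacing $b$. Then
\begin{equation}\label{e:bumps}
\Big\|\sum_iv_i\,\theta\big((\cdot-x_i)/b\big)\Big\|_{H^s}\le Cb^{d/2-s}\Big(\sum_iv_i^2\Big)^{1/2}.
\end{equation}
For integer orders, this follows from bounded overlap. The general case follows by interpolation.

\subsection{Proof of Theorem~\ref{t:reg}}

\begin{proof}
\textbf{Step 1: Thresholding.} Let $f$ range over a bounded subset of $B_p(\Omega)$, and let $0<a\le1/2$. Write $\alpha_I=\alpha_I(f)$, and let $f^a$ be the restriction to $\Omega$ of $\sum_{|\alpha_I|>a}\alpha_I\psi_I$. We claim that
\begin{equation}\label{e:thr}
\|f^a\|_{H^s}\le Ca^{1-p/2},\qquad \|f-f^a\|_\infty\le Ca\log(1/a).
\end{equation}
The first bound holds because $|\alpha_I|^2\le a^{2-p}|\alpha_I|^p$ for every retained coefficient. For the second, note that $|\alpha_I|\le C\mu_I^{-1/p}$. By bounded overlap, the discarded terms of level $j$ contribute at most $C\min\{a,2^{-j(2s-n)/p}\}$. Summation over $j$ proves \eqref{e:thr}.

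\medskip
\noindent\textbf{Step 2: The Koopman operator.} We show that $\calK_t:B_p(\Omega)\to B_{p'}(Z)$ is bounded for $2\le p<p'$. Let $\|f\|_{B_p}\le1$. Since $\calK_t$ is a contraction in the supremum norm, \eqref{e:thr} gives
\[
|\alpha_I(\calK_t(f-f^a))|\le C_1a\log(1/a).
\]
Assumption~\ref{a:inv} and \eqref{e:thr} give $\sum_I\mu_I|\alpha_I(\calK_tf^a)|^2\le Ca^{2-p}$. By Chebyshev's inequality, the indices with $|\alpha_I(\calK_tf)|>2C_1a\log(1/a)$ therefore have total weight at most $Ca^{-p}$. Moreover, all coefficients of $\calK_tf$ are bounded by $C$. Taking $a=2^{-i}$, we obtain
\[
\sum_I\mu_I|\alpha_I(\calK_tf)|^{p'}\le C\sum_{i\ge1}(i2^{-i})^{p'}2^{ip}\le C.
\]

\medskip
\noindent\textbf{Step 3: Minimization.} Let $p>2s-1$ and $p'>\lambda p$. We show that $Q\mapsto\min_uQ(\cdot,u)$ maps bounded subsets of $B_p(Z)$ to bounded subsets of $B_{p'}(\Omega)$. For finite $U$, this follows from \eqref{e:BM} and the identity $2\min\{f,g\}=f+g-|f-g|$.

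Now let $k\ge1$. Then $r:=(2s-k)/p$ lies in $(0,1)$. Put $\wt V(x)=\min_{u\in U}(\calE Q)(x,u)$ for $x\in\R^n$, and let $Q^{(j)}$ be the level-$j$ part of $\calE Q$. The support of a wavelet of level $j$ projects onto a set of measure at most $C2^{-jn}$ in $\R^n$. Hence
\[
\int_{\R^n}\sup_u|Q^{(j)}(x,u)|^p\,dx\le C2^{-jn}\sum_{|I|=j}|\alpha_I(Q)|^p\le C2^{-jn}2^{-j(2s-\nu)}=C2^{-jrp}.
\]
The same bound holds for $2^{-j}\nabla_xQ^{(j)}$. A difference of two minima is bounded by the supremum of the differences. It follows that $\|\wt V\|_{L^p}\le C$ and
\[
\|\wt V(\cdot+y)-\wt V\|_{L^p}\le C\sum_{j\ge0}2^{-jr}\min\{1,2^j|y|\}\le C|y|^r.
\]
Thus $\wt V$ is bounded in $B^r_{p,\infty}(\R^n)$. This space embeds into $B_{p'}(\R^n)$, because $p'>p$ and
\[
r-\frac np=\frac{2s-\nu}{p}>\frac{2s-n}{p'}.
\]

\medskip
\noindent\textbf{Step 4: The first minimization.} We show that $V_{T-1}$ is bounded in $B_p(\Omega)$ for every $p>2s-1$. The function $Q_{T-1}$ is bounded in $H^s(Z)$, so for finite $U$ the claim follows from Step~3.

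For $k\ge1$, condition \eqref{e:s} shows that $\calE Q_{T-1}$ is bounded in $C^2$. Define $\wt V$ as in Step~3, and for $|y|\le1$ put
\[
\Delta_y^2\wt V(x)=\wt V(x+y)+\wt V(x-y)-2\wt V(x).
\]
Since $\wt V$ is Lipschitz, $|\Delta_y^2\wt V|\le C|y|$. Inserting the minimizer at $x$ into the other two terms gives the one-sided bound $\Delta_y^2\wt V\le C|y|^2$. The function $\Delta^2_y\wt V$ has integral zero and is supported in a fixed ball, so $\|\Delta_y^2\wt V\|_{L^1}\le C|y|^2$. Consequently, $\|\Delta_y^2\wt V\|_{L^p}^p\le C|y|^{p+1}$. For $p>2s-1$, this yields
\[
\int_{|y|\le1}\|\Delta_y^2\wt V\|_{L^p}^p\,|y|^{-2s-n}\,dy\le C,
\]
which is the required bound in $B_p$.

\medskip
\noindent\textbf{Step 5: Conclusion.} Suppose that $V_{t+1}$ is bounded in $B_p(\Omega)$ for all $p>p_0$, where $p_0\ge2s-1>2$. By Step~2, the same holds for $Q_t$ on $Z$. By Step~3, $V_t$ is bounded in $B_p(\Omega)$ for all $p>\lambda p_0$. Starting from Step~4, we conclude that $V_1,\dots,V_T$ are bounded in $B_p(\Omega)$ for all $p>p_*$.

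To prove (i), choose $\wt p\in(p_*,p)$ and $\wt a=ca/\log(2/a)$ with small $c$. By \eqref{e:thr}, the function $f=V_t^{\wt a}$ satisfies $\|V_t-f\|_\infty\le a$ and
\[
\|f\|_{H^s}\le C\wt a^{\,1-\wt p/2}\le Ca^{1-p/2}.
\]

To prove (ii), note that \eqref{e:vol} gives $\int(\calK_tg)^2\le\int\calK_t(g^2)\le M\int g^2$. Fix a small $\eta'\in(0,\eta)$ and put $r_0=3/2-\eta'$. By interpolation, $\calK_t$ is bounded on $H^{r_0}$. By \eqref{e:BM} with $p=2$ and induction, all $V_t$ are bounded in $H^{r_0}$.

Take $f=V_t^{\wt a}$ as above with $\wt p=2s-1+2\eta'$, so that $\|f\|_{H^s}\le C\wt a^{\,r_0-s}$. By \eqref{e:wav}, discarding coefficients preserves the bound $\|f\|_{H^{r_0}}\le C$. Interpolating between these two bounds gives
\[
\|f\|_{H^r}\le C\wt a^{\,-(r-r_0)_+}\le Ca^{-(r-3/2)_+-\eta}.\qedhere
\]
\end{proof}

\section{Error bounds for data-driven dynamic programming}\label{s:upper}

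This section proves the upper bounds in Theorems~\ref{t:main} and~\ref{t:active}. We first reduce them to a single step of \eqref{e:bellman}.

A \emph{Bellman step with tolerance $\tau$} receives a function $\wh V_{t+1}$ and draws samples from $\rho_t$. Whenever $\|\wh V_{t+1}-V_{t+1}\|_\infty\le\tau$, it must return a Borel function $\wh Q_t$, continuous in $u$, such that
\[
\|\wh Q_t-Q_t\|_\infty\le4\tau\qquad\text{with probability at least }1-\tfrac1{4T}.
\]

\begin{lemma}\label{l:loop}
If Bellman steps with small tolerance $\tau$ can be carried out with $C\tau^{-\gamma'}$ samples, then $N(\veps)\le C\veps^{-\gamma'}$.
\end{lemma}

\begin{proof}
Put $\tau_t=4^{-t}\veps/(2T)$ and $\wh V_T=\ell_T$. For $t=T-1,\dots,0$, carry out a step with tolerance $\tau_{t+1}$ on fresh samples. Let $\wh V_t=\min_u\wh Q_t(\cdot,u)$, and let $\pi_t$ be a Borel selection of minimizers.

With probability at least $3/4$, we have $\|\wh Q_t-Q_t\|_\infty\le\tau_t$ for all $t$. On this event, $Q_t(x,\pi_t(x))\le V_t(x)+2\tau_t$. Backward induction gives $0\le J^\pi-V_0\le2\sum_{t<T}\tau_t\le\veps$.
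\end{proof}

\subsection{Approximation of a single observable}

The Monte Carlo term in \cite[Theorem 2.6]{HPSW} involves the inverse kernel matrix and scales with the RKHS norm of the observable. We need a bound that avoids both.

\begin{proposition}[$L^\infty$-error bound]\label{p:one}
Let $g\in H^s(\Omega)$, $\beta\in(0,1/2]$ and $m\ge\Lambda:=\log(2/(h\beta))$. With probability at least $1-\beta$,
\begin{equation}\label{e:one}
\|(\calK_t-\wh\calK_t^{h,m})g\|_\infty\le Ch^{s-\nu/2}\|g\|_{H^s}+C\sqrt{\Lambda/m}\,\|g\|_\infty .
\end{equation}
\end{proposition}

\begin{proof}
We use the standard interpolation estimate
\begin{equation}\label{e:interp}
\|f-S_\calZ f\|_\infty\le Ch^{s-\nu/2}\|f\|_{H^s}
\end{equation}
and its analogue on $\Omega$. To see it, note that $f-S_\calZ f$ vanishes on the grid and has $H^s$-norm at most $C\|f\|_{H^s}$. Then apply \eqref{e:BH} on cubes of side $\lceil s\rceil h$, or the Sobolev embedding if $\lceil s\rceil h>1$.

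Write
\[
(\calK_t-\wh\calK_t^{h,m})g=\calK_t(g-S_\calX g)+(I-S_\calZ)\calK_tS_\calX g-\sum_iv_iL_i,
\]
where $v_i$ is the error of the sample mean at $z_i$. By \eqref{e:interp} and Assumption~\ref{a:inv}, the first two terms are bounded by $Ch^{s-\nu/2}\|g\|_{H^s}$.

For the third term, we follow \cite{DMS}. Given any vector $v$, let $w$ be a sum of disjointly supported bumps with $w(z_i)=v_i$. Then $\sum_iv_iL_i=S_\calZ w$, and \eqref{e:bumps} and \eqref{e:interp} yield
\begin{equation}\label{e:stab}
\Big\|\sum_iv_iL_i\Big\|_\infty\le C\|v\|_{\ell^2},\qquad
\Big\|\sum_iv_iL_i\Big\|_{H^s}\le Ch^{-s}\|v\|_{\ell^\infty}.
\end{equation}
The first inequality means that $\sum_iL_i(z)^2\le C$ for every $z$. With $B=\|S_\calX g\|_\infty$, Hoeffding's inequality therefore gives
\[
\bP\Big(\Big|\sum_iv_iL_i(z)\Big|>y\Big)\le2\exp(-cmy^2/B^2).
\]

The space $H^s(Z)$ embeds into a H\"older space of some order $\alpha>0$. Choose a net of mesh $h^{s/\alpha}$ in $Z$ that contains $\calZ$ and has at most $Ch^{-C}$ points. By the second inequality in \eqref{e:stab}, the supremum of $|\sum_iv_iL_i|$ is at most $C$ times its maximum over the net. A union bound shows that it is at most $CB\sqrt{\Lambda/m}$ with probability at least $1-\beta$. Since $B\le\|g\|_\infty+Ch^{s-n/2}\|g\|_{H^s}$ and $\Lambda\le m$, the claim follows.
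\end{proof}

Balancing the two terms in \eqref{e:one} shows that $C\veps^{-\gamma_0}\log(1/\veps)$ samples suffice for one-step prediction. In the example of \cite[Appendix D]{HPSW}, where $n=1$ and $s=2$, the required $m$ drops from order $h^{-7}$ to order $h^{-3}\log(1/h)$.

\subsection{Fixed designs: layered kernel EDMD}

In \eqref{e:one}, the grid has to match the $H^s$-norm of the observable, whereas the number of samples per point only has to match its amplitude. Algorithm~\ref{alg} splits the value function into layers so that the rough layers have small amplitude.

\begin{algorithm}[ht]
\caption{Bellman step by layered kernel EDMD}\label{alg}
\begin{algorithmic}[1]
\Require Estimate $\wh V_{t+1}$, tolerance $\tau\le1/2$, grid sizes $h_j$, sample sizes $m_j$.
\State Set $a_j=2^j\tau$ for $j=0,\dots,J$, where $a_J\in(1/2,1]$.
\State Let $f_j$ minimize $\|f\|_{H^s}$ subject to $\|f-\wh V_{t+1}\|_\infty\le2a_j$. Set $f_{J+1}=0$.
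\State Form the layers $g_j=f_j-f_{j+1}$ for $j=0,\dots,J$.
\State \Return $\wh Q_t=\ell_t+\sum_{j=0}^J\wh\calK_t^{h_j,m_j}g_j$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:main}]
Fix $p>p_*$ and suppose that $\|\wh V_{t+1}-V_{t+1}\|_\infty\le\tau$. The approximant from Theorem~\ref{t:reg}(i) with $a=a_j$ is feasible in line~2. Hence
\[
\|g_j\|_{H^s}\le Ca_j^{1-p/2},\qquad \|g_j\|_\infty\le Ca_j .
\]
Put $\tau'=\tau/(J+1)$. Choose $h_j$ with $1/h_j\in\N$, and $m_j$, according to
\[
h_j^{s-\nu/2}\asymp c\,\tau'a_j^{p/2-1},\qquad m_j=\big\lceil C(a_j/\tau')^2\log(1/\tau)\big\rceil,
\]
with small $c$ and large $C$. These choices depend neither on the samples nor on the costs, so the design is fixed.

The layers are independent of the samples drawn in the present step. By Proposition~\ref{p:one} and a union bound, all layers are propagated with error at most $\tau'$, with probability at least $1-1/(4T)$. The layers sum to $f_0$, and $\|f_0-V_{t+1}\|_\infty\le3\tau$. Therefore $\|\wh Q_t-Q_t\|_\infty\le4\tau$.

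The number of samples used for layer $j$ is at most
\[
Cm_jh_j^{-\nu}\le C\log^C(2/\tau)\;\tau^{-\frac{4s}{2s-\nu}}\;a_j^{\frac{4s-\nu p}{2s-\nu}} .
\]
On the interval $[\tau,1]$, a power of $a_j$ is largest at an endpoint. Hence the total is at most
\[
C\log^C(2/\tau)\;\tau^{-\max\{4s,\,\nu p\}/(2s-\nu)}.
\]
Taking $p$ close to $p_*$ and applying Lemma~\ref{l:loop} completes the proof.
\end{proof}

\begin{remark}
If one grid and one sample size are used for all layers, the same estimates give the exponent $2+\nu p_*/(2s-\nu)$. This is always larger than $\gamma$. As $s\to\infty$, it tends to $\nu+2$, whereas $\gamma$ tends to $\max\{2,\nu\}$.
\end{remark}

\subsection{Active designs: locating the preimage of the kinks}

Now let $U$ be finite and let \eqref{e:vol} hold. If an observable has small support, then only a small set of states reaches this support with appreciable probability. We locate that set by a search from coarse to fine scales. As a result, the exponent $\gamma_0$ applies to all observables of Sobolev order above $n/2$.

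\begin{proposition}[Active prediction of rough observables]\label{p:act}
Let $r\in(n/2,s]$ and $\tau,\beta\in(0,1/2]$, and put $\Lambda=\log(1/(\tau\beta))$. For every given $g$ with $\|g\|_{H^r}\le1$, an active design with at most $C\Lambda^C\tau^{-\gamma_0}$ queries determines $\calK_tg$ up to a uniform error $\tau$, with probability at least $1-\beta$.
\end{proposition}

\begin{proof}
We treat each input separately and write $\calK$ for the resulting operator on $\Omega$. It suffices to reach the error $C\tau$. Put $\sigma=s-n/2$.

\medskip
\noindent\textbf{Step 1: Reduction to blocks.} By \eqref{e:wav},
\[
\sum_{|I|=j}\alpha_I(g)^2\le C2^{-j(2r-n)}.
\]
Discard all levels above $C\Lambda$ and all coefficients of modulus below $\tau/\Lambda$. This changes $g$, and hence $\calK g$, by at most $C\tau$. Group the remaining coefficients by their level $j$ and their dyadic size $a/2<|\alpha_I(g)|\le a$. There are at most $C\Lambda^2$ groups.

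Each group has the form $aw$, where $w$ is a combination of $P\le Ca^{-2}$ wavelets of level $j$ with coefficients in $[-1,1]$. Set $q=\tau/(a\Lambda^2)\le1$, so that $P/q^2\le C\Lambda^4\tau^{-2}$. It suffices to determine $\calK w$ up to the error $Cq$ with
\begin{equation}\label{e:budget}
C(j+1)\Lambda\,(P/q^2)^{\gamma_0/2}
\end{equation}
queries.

\medskip
\noindent\textbf{Step 2: Majorants and cells.} Let $0\le i\le j$. At most $CP$ dyadic cubes of side $2^{-i}$ meet the support of $w$. For each of them, take a nonnegative bump that equals one on the cube, and let $\chi_i$ be the sum of these bumps. Then
\[
|w|+w^2\le C\chi_i,\qquad \chi_i\le C,\qquad \|\chi_i\|_{L^1}\le CP2^{-in},\qquad \|\chi_i\|_{H^s}\le C\sqrt P\,2^{i\sigma}.
\]
We also have $\|w\|_{H^s}\le C\sqrt P\,2^{j\sigma}$.

Let $h$ be the largest power of $1/2$ with $h^\sigma\sqrt P\le cq$. The \emph{cells of generation $i$} are the dyadic subcubes of $\Omega$ of side $h2^{-i}$. If $c$ is small, Assumption~\ref{a:inv} and \eqref{e:BH} show that $\calK\chi_i$ is within $q$ of a polynomial of degree less than $s$ on each such cell. The same holds for $\calK w$ on the cells of generation $j$.

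Equip every cell with a scaled copy of a fixed set of nodes that is unisolvent for these polynomials. All norms on the space of polynomials are equivalent, and $\calK\chi_i\ge0$. Thus, on a cell $D$ of generation $i$,
\begin{equation}\label{e:cell}
\sup_D\calK\chi_i\le C_1\Big(\max_{\text{nodes of }D}\calK\chi_i+q\Big),\qquad
\sup_D\calK\chi_i\le C_1\Big(\frac1{|D|}\int_D\calK\chi_i+q\Big).
\end{equation}

\medskip
\noindent\textbf{Step 3: The search.} To \emph{inspect} a cell $D$ of generation $i$, draw $\lceil C\Lambda/q\rceil$ samples at each of its nodes. Let $\wh p_D$ be the largest of the resulting sample means of $\chi_i$. We inspect all cells of generation $0$ and continue as follows.
\begin{itemize}
\item If $\wh p_D\le(3C_1+2)q$, \emph{drop} the cell and estimate $\calK w$ by zero on it. Otherwise, \emph{keep} it.
\item If $D$ is kept and $i<j$, inspect its $2^n$ children.
\item If $D$ is kept and $i=j$, draw $\lceil C\Lambda\wh p_D/q^2\rceil$ new samples at each node. Estimate $\calK w$ on $D$ by the polynomial that interpolates the sample means of $w$.
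\end{itemize}
The procedure is aborted if it would exceed the budget \eqref{e:budget}.

\medskip
\noindent\textbf{Step 4: Accuracy.} At a node $x$, a sample of $\chi_i$ is bounded by $C$ and has variance at most $C\calK\chi_i(x)$. By Bernstein's inequality, the sample mean in an inspection has error at most $\frac12\calK\chi_i(x)+q$, except with probability $e^{-C'\Lambda}$. Here, $C'$ can be made as large as we wish.

Given accurate inspections, a sample of $w$ at a node of a kept cell of generation $j$ has variance at most $C\wh p_D$. Since $\wh p_D\ge q$, Bernstein's inequality bounds the error of its sample mean by $q$, again except with probability $e^{-C'\Lambda}$. Over all inputs, blocks and generations, there are at most $e^{C\Lambda}$ nodes. Hence all these estimates hold simultaneously with probability at least $1-\beta$. We work on this event.

On a dropped cell, the first bound in \eqref{e:cell} gives $|\calK w|\le C\calK\chi_i\le Cq$. On a kept cell of generation $j$, the interpolated values are within $2q$ of the polynomial approximating $\calK w$. The error is therefore at most $Cq$ on all of $\Omega$.

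\medskip
\noindent\textbf{Step 5: Cost.} For an inspected cell, the second bound in \eqref{e:cell} gives
\[
\wh p_D\le\frac{3C_1}{2|D|}\int_D\calK\chi_i+\frac{3C_1+2}{2}\,q.
\]
If the cell is kept, the last term is less than $\wh p_D/2$. Summing over the kept cells of generation $i$ and using \eqref{e:vol}, we obtain
\[
\sum_{D\text{ kept}}\wh p_D\le3C_1(h2^{-i})^{-n}\,M\|\chi_i\|_{L^1}\le CPh^{-n}.
\]
This bound does not depend on $i$. In particular, at most $CPh^{-n}/q$ cells are inspected in each generation. Each generation, and also the final sampling of $w$, thus takes at most $C\Lambda Ph^{-n}/q^2$ queries. Finally, $h^{-n}\le C(P/q^2)^{n/(2s-n)}$ and $1+n/(2s-n)=\gamma_0/2$. Hence the budget \eqref{e:budget} is respected.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:active}]
Let $r=n/2+\eta\le s$ and suppose that $\|\wh V_{t+1}-V_{t+1}\|_\infty\le\tau$. Let $g$ minimize $\|g\|_{H^r}$ subject to $\|g-\wh V_{t+1}\|_\infty\le2\tau$. By Theorem~\ref{t:reg}(ii),
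\[
\|g\|_{H^r}\le R:=C\tau^{-(n-3)_+/2-2\eta}.
\]
Apply Proposition~\ref{p:act} to $g/R$ with accuracy $\tau/R$ and $\beta=1/(4T)$. Multiplying the result by $R$ and adding $\ell_t$ gives a Bellman step with tolerance $\tau$. Up to logarithmic factors, it takes
\[
(R/\tau)^{\gamma_0}=C\tau^{-\gamma_{\rm act}-2\eta\gamma_0}
\]
queries, because $1+(n-3)_+/2=\max\{2,n-1\}/2$. Since $\eta$ is arbitrary, Lemma~\ref{l:loop} completes the proof.
\end{proof}

\section{Lower bounds}\label{s:lower}

All lower bounds compare three systems $\mathsf S_0,\mathsf S_1,\mathsf S_2$ with the same costs. Let $\bP_i$ be the law of the queries, samples and output of a given method under $\mathsf S_i$. Suppose that no feedback law is $\veps$-optimal for both $\mathsf S_1$ and $\mathsf S_2$. If the method succeeds for both with probability at least $3/4$, then the total variation distance $d_{\rm TV}(\bP_1,\bP_2)$ is at least $1/2$. Hence
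\begin{equation}\label{e:test}
\max_{i=1,2}d_{\rm TV}(\bP_0,\bP_i)\ge\tfrac14 .
\end{equation}

Fix a smooth function $\varphi$ supported in $(-1/2,1/2)$ with $0\le\varphi\le\varphi(0)=1$, and denote its tensor powers by $\varphi$ as well. A \emph{needle of width $b$} is a function $\phi(z)=\varphi((z-\bar z)/b)$ supported in $Z$. For finite $U$, it lives on one copy of $\Omega$. By \eqref{e:bumps},
\begin{equation}\label{e:needle}
\|\phi\|_{H^s(Z)}\le Cb^{\nu/2-s}.
\end{equation}
A \emph{pair} consists of two needles $\phi_1,\phi_2$ with disjoint supports whose centers have the same state component $\bar x$. For small $b$, there are at least $cb^{-\nu}$ mutually disjoint pairs.

In Sections~\ref{s:noise} and~\ref{s:kinks}, the system $\mathsf S_i$, $i=1,2$, satisfies
\begin{equation}\label{e:gap}
Q_0(x,u)=G(x)-A\,\phi_i(x,u)\qquad\text{with a constant }A>\veps.
\end{equation}
Since $J^\pi(\bar x)\ge Q_0(\bar x,\pi_0(\bar x))$, an $\veps$-optimal law must then satisfy $\phi_i(\bar x,\pi_0(\bar x))>0$. No law does this for both $i$. Unless specified otherwise, costs are zero and transition kernels are uniform distributions on $\Omega$.

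\subsection{The cost of Monte Carlo noise}\label{s:noise}

Let $\delta=7\veps\le1/2$, $b^{s-\nu/2}=\delta$ and $\ell_1(x,u)=x_1$. Let all kernels of $\mathsf S_0$ be uniform. In $\mathsf S_i$, give $\rho_{0,z}$ the density
\[
y\mapsto1+\delta\phi_i(z)(1-2y_1).
\]
Assumption~\ref{a:inv} holds by \eqref{e:needle}, and \eqref{e:vol} holds because the density is at most $2$. Moreover, \eqref{e:gap} holds with $A=\delta/6$.

Choose a pair whose supports receive, in expectation under $\bP_0$, at most $CNb^\nu$ queries. Each of these queries contributes at most $\delta^2$ to the Kullback--Leibler divergence, and all other queries contribute nothing. The chain rule gives $\mathrm{KL}(\bP_0\|\bP_i)\le CNb^\nu\delta^2$. By Pinsker's inequality and \eqref{e:test},
\begin{equation}\label{e:low0}
N\ge c\,\delta^{-2}b^{-\nu}\ge c\,\veps^{-\gamma_0}.
\end{equation}
This holds for active designs and under \eqref{e:vol}. It also applies to one-step prediction, since a uniform estimate of $\calK_0x_1$ within $\veps/2$ yields an $\veps$-optimal law for these systems.

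\subsection{The cost of kinks}\label{s:kinks}

We construct a system that turns a kink into a narrow dip of the value function. For $k\ge1$, each further step narrows the dip, while its depth only changes by a constant factor. For $k=0$, the exponents do not depend on $T$. In this case, we use the construction with $T=2$ and let all later costs vanish.

\medskip
\noindent\textbf{Step 1: The construction.} Let $\omega:U\to[-1,1]$ be smooth and attain both values $\pm1$. Set $\ell_{T-1}(x,u)=\omega(u)(x_1-\frac12)$, so that
\[
V_{T-1}(x)=-|x_1-\tfrac12|.
\]
Put $d_{T-2}=1$, and $d_t=n$ for $t<T-2$. For small $\delta>0$, define widths by
\begin{equation}\label{e:widths}
b_{T-1}=\delta,\qquad b_t^{\,s-\nu/2}=b_{t+1}^{\,s-d_t/2}.
\end{equation}
Then $b_t\le b_{t+1}$ and $b_0=\delta^{p_*/(2s-\nu)}$.

Let $\vartheta\in\{0,1/4\}$. For $t\ge1$, let $x^{(t)}$ be the center of $\Omega$. The point $x^{(0)}\in\Omega$ is chosen later. For $t\le T-2$, let $\bar\rho_{t,x}$ be the law of the random point $Y$ with independent coordinates
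\[
Y_l=\tfrac12+\vartheta\,(x_l-x^{(t)}_l)+b_{t+1}\xi_l\quad(l\le d_t),\qquad Y_l\text{ uniform on }[0,1]\quad(l>d_t),
\]
where each $\xi_l$ is uniform on $[-2,2]$.

Define profiles on $[-1,1]^{d_t}$ by $\Phi_{T-2}(\xi)=|\xi|$ and by $\Phi_t=\varphi$ for $t<T-2$. Subtract from $\Phi_t$ its $L^2$-projection onto the polynomials of degree less than $s$. The difference is nonzero. Multiplying it by a positive constant, we obtain a function $\zeta_t$ that is orthogonal to these polynomials and satisfies
\[
|\zeta_t|\le4^{-d_t},\qquad \int\zeta_t\Phi_t>0.
\]
Let $\sigma_t$ be the image of the signed measure $\zeta_t(\xi)\,d\xi$ under $\xi_l\mapsto\frac12+b_{t+1}\xi_l$, multiplied by the uniform distribution in the remaining coordinates. It has total mass zero. We define
\begin{equation}\label{e:hard}
\rho_{t,(x,u)}=\bar\rho_{t,x}+\phi^{(t)}(x,u)\,\sigma_t .
\end{equation}
For $t\ge1$, the function $\phi^{(t)}$ is the needle of width $b_t$ at the center of $Z$. For $t=0$, we take $\phi^{(0)}=0$ in $\mathsf S_0$ and $\phi^{(0)}=\phi_i$ in $\mathsf S_i$, where $\phi_1,\phi_2$ is a pair of width $b_0$. We require that
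\begin{equation}\label{e:adm}
\vartheta\,|x_l-x_l^{(t)}|\le b_{t+1}\qquad\text{on the support of }\phi^{(t)},\text{ for }l\le d_t.
\end{equation}
This is automatic for $t\ge1$. For $t=0$, it restricts the position of the pair.

\medskip
\noindent\textbf{Step 2: The hypotheses.} By \eqref{e:adm}, we have $\phi^{(t)}|\sigma_t|\le\bar\rho_{t,x}$. Hence \eqref{e:hard} is a probability measure bounded by $2\bar\rho_{t,x}$. If $\vartheta=1/4$, the density of $\bar\rho_{t,x}$ has integral at most $4^n$ with respect to $x$, so \eqref{e:vol} holds.

If $\vartheta=1/4$, the Koopman operator of $\bar\rho_t$ integrates out $n-d_t$ coordinates and averages invertible affine substitutions in the others. It is uniformly bounded on Sobolev spaces of integer order, and hence on $H^s$. If $\vartheta=0$, it maps $f$ to a constant of modulus at most $\|f\|_\infty$ and is again bounded.

Next, apply \eqref{e:BH} in dimension $d_t$ to the function obtained from $f$ by integrating out the remaining coordinates. Since $\zeta_t$ annihilates polynomials of degree less than $s$,
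\[
\Big|\int f\,d\sigma_t\Big|\le Cb_{t+1}^{\,s-d_t/2}\|f\|_{H^s}.
\]
By \eqref{e:needle} and \eqref{e:widths}, the second term of \eqref{e:hard} thus defines an operator of norm at most $C$. The constants in this step do not depend on $M$ or $T$. Hence Assumption~\ref{a:inv} holds.

\medskip
\noindent\textbf{Step 3: The value functions.} For $\mathsf S_1$ and $\mathsf S_2$, define
\[
G_t(x)=\int V_{t+1}\,d\bar\rho_{t,x},\qquad \kappa_t=-\frac1\delta\int V_{t+1}\,d\sigma_t,
\]
so that $Q_t=G_t-\kappa_t\delta\phi^{(t)}$. We claim that $\kappa_t$ tends to a positive limit as $\delta\to0$, and that $V_{t+1}$ has Lipschitz constant at most $C\delta/b_{t+1}$.

For $t=T-2$, both claims are clear, with $\kappa_t=\int\zeta_t\Phi_t$. Suppose that they hold for some $t\ge1$. This case only occurs for $k\ge1$. Minimizing over $u$ gives
\[
V_t(x)=G_t(x)-\kappa_t\delta\,\varphi\big((x-x^{(t)})/b_t\big).
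\]
The Lipschitz constant of $G_t$ is at most that of $V_{t+1}$. Therefore $V_t$ has Lipschitz constant at most $C\delta/b_t$. The measure $\sigma_{t-1}$ has mass zero and is supported in a cube of side $2b_t$, so
\[
\kappa_{t-1}=\kappa_t\int\zeta_{t-1}\varphi+O(b_t/b_{t+1}).
\]
Since $\nu>d_t$, we have $b_t/b_{t+1}\to0$ by \eqref{e:widths}. This proves the claim. Consequently, \eqref{e:gap} holds for $\delta=C\veps$ and small $\veps$.

\medskip
\noindent\textbf{Step 4: Hiding the pair.} The three systems agree outside the supports of the pair. Hence $d_{\rm TV}(\bP_0,\bP_i)$ is at most the expected number of queries to these supports under $\bP_0$. We use this in three ways.

\begin{itemize}
\item[(a)] \emph{Active designs without \eqref{e:vol}.} Take $\vartheta=0$. Then every pair satisfies \eqref{e:adm}, and some pair receives at most $CNb_0^\nu$ queries in expectation. By \eqref{e:test},
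\[
N\ge c\,b_0^{-\nu}\ge c\,\veps^{-\nu p_*/(2s-\nu)}.
\]
\item[(b)] \emph{Fixed designs with \eqref{e:vol}.} Take $\vartheta=1/4$. The law of the queries does not depend on the kernels. We may therefore first choose a pair that receives at most $CNb_0^\nu$ queries in expectation, and then set $x^{(0)}=\bar x$. Condition \eqref{e:adm} holds, and we obtain the same bound as in (a).
\item[(c)] \emph{Active designs with \eqref{e:vol} and finite $U$.} Take $\vartheta=1/4$, and let $x^{(0)}$ be the center of $\Omega$. Since $d_0=1$, condition \eqref{e:adm} holds for all pairs in the slab $|x_1-\frac12|\le\delta$. This slab contains at least $c\delta b_0^{-n}$ disjoint pairs, so
\[
N\ge c\,\delta b_0^{-n}\ge c\,\veps^{-2s(n-1)/(2s-n)}.
\]
\end{itemize}

Together with \eqref{e:low0}, cases (a) and (b) give the lower bounds in Theorem~\ref{t:main}, and case (c) gives the lower bound in Theorem~\ref{t:active}. This completes the proof of both theorems.\qed

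\begin{remark}
For finite $U$, only $\rho_0$ influences the costs in the above examples. All other kernels can be set equal to it. Hence, for finite $U$, both theorems also hold for the class of time-invariant dynamics.
\end{remark}

\subsection{Smooth systems: proof of Corollary~\ref{c:smooth}}

\begin{proof}
(i) Apply the chain rule to $f(F_t(x,u,w))$, substitute $y=F_t(x,u,w)$ for fixed $u$ and $w$, and average over the noise. This shows that a smooth class satisfies Assumption~\ref{a:inv} and \eqref{e:vol} for every large integer $s$, with $M$ depending on $s$ and the class. As $s\to\infty$, we have $\lambda\to1$, $\gamma\to\max\{2,\nu\}$ and $\gamma_{\rm act}\to\max\{2,n-1\}$. The claim follows from Theorems~\ref{t:main} and~\ref{t:active}.

(ii) Use the costs of Section~\ref{s:kinks}, so that $V_1(x)=-|x_1-\frac12|$. Consider the dynamics
\[
x\mapsto\big(\tfrac12+v^\top(x-\bar x)+\delta\xi,\ x_2,\dots,x_n\big),\qquad \bar x\in\Omega,\quad 0<\delta\le\tfrac18.
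\]
Here, $v$ has a fixed $C^\infty$-density supported in $[\frac1{8n},\frac1{4n}]^n$. The variable $\xi\in[-2,2]$ is independent of $v$, and its law may depend on the input. These systems form a smooth class.

Fix $R\in\N$. As in Section~\ref{s:kinks}, choose a function $\zeta$ on $[-1,1]$ that is orthogonal to all polynomials of degree less than $R$ and satisfies $|\zeta|\le1/4$ and $\kappa:=\int\zeta(\xi)|\xi|\,d\xi>0$. In $\mathsf S_0$, let $\xi$ be uniform for all inputs. Fix two inputs $u_1\ne u_2$. In $\mathsf S_i$, add $\zeta$ to the density of $\xi$ for the input $u_i$. At the state $\bar x$ and time $0$, this input is then better than all others by $\kappa\delta$. With $\delta=2\veps/\kappa$, no law is $\veps$-optimal for both systems.

For unit vectors $e$, the density of $v^\top e$ is smooth and compactly supported, with bounds that are uniform in $e$. The $R$-th derivative of the density of $v^\top(x-\bar x)$ therefore has $L^1$-norm at most $C|x-\bar x|^{-R}$. By Taylor's formula and the vanishing moments of $\zeta$, the laws of a sample at $x$ under $\mathsf S_0$ and $\mathsf S_i$ differ by at most $C(\delta/|x-\bar x|)^R$ in total variation.

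For a fixed design, there is a cube of side $b=cN^{-1/n}$ that contains a queried state with probability at most $1/8$. Let $\bar x$ be its center. Then
\[
d_{\rm TV}(\bP_0,\bP_i)\le\tfrac18+CN(\delta/b)^R .
\]
By \eqref{e:test}, this forces $N^{1/n+1/R}\ge c/\veps$. Since $R$ is arbitrary, the claim follows.
\end{proof}

\section{Conclusions and Outlook}\label{s:concl}

We showed that Koopman invariance of a Sobolev space suffices for learning near-optimal feedback laws of stochastic systems, although the value functions leave that space. We determined the exponent of the sample complexity and attained it by applying kernel EDMD to layers of the value function. For finite input sets, the kinks do not affect the exponent up to dimension two. Under the volume condition, active sampling extends this to dimension three. For a continuum of inputs, the exponent grows geometrically with the horizon, and no method can avoid this.

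The upper and lower bounds differ by a factor $\veps^{-\eta}$. We have not tracked how the constants depend on the horizon, and we have counted samples rather than arithmetic operations. For $k\ge1$ and $T\ge3$, the lower bound uses time-varying kernels. The exponent of active designs under the volume condition remains open for a continuum of inputs, as does the extension to infinite horizons.

\end{document}
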